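# Stable Oscillators with Knotted Transversal Surfaces: A Limit on Convex Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex identification of limit cycles relies on models that pass monotonically through a prescribed family of transversal surfaces. We ask whether every stable oscillator on a given forward-invariant region can at least be deformed into such a model. With two or three states it can, and the set of stable oscillators is contractible. With four or more states it cannot. For every $N$ there is a stable oscillator such that every model reachable from it has a solution that runs backward through $N$ full turns. This holds even if the deformation passes through bifurcations or chaos, provided that all solutions keep circulating. Consequently, with four or more states, no connected class of stable oscillators on the region can approximate them all in worst-case orbital simulation error.

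## I. Introduction

To identify a system with a guaranteed limit cycle, one needs a set of stable models that is both expressive and easy to search. Manchester, Tobenkin and Wang [1] obtained a convex search by taking the transversal surfaces from the data. Their Assumption 1 requires the model to cross these surfaces in order. In their Section VI they found no convex formulation for surfaces that depend on the model.

It is natural to ask whether fixing the surfaces only normalizes the model, or excludes oscillators of an essentially different kind. We show that the answer depends on the number of states $n$:

- The largest backward motion of a model's solutions equals the infimal width of its own transversal surfaces (Theorem 1).
- The isotopy class of those surfaces is a complete deformation invariant (Theorem 2).
- For every $n\ge4$, some deformation classes force arbitrarily large backward motion (Theorem 3).
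- For $n\le3$, the stable oscillators form a contractible set (Theorem 4).

### A. Spaces of Stable Models

Convex sets of contracting models are constructed in [2], and convex tests for a given oscillator in [3]. Lee [4] studies topological obstructions to convexifying feedback design.

The closest earlier work is Kvalheim's study of vector fields with a globally stable *equilibrium* [5]. He proves that they form a path-connected space for $n\ne4,5$, and that those with a hyperbolic equilibrium form a weakly contractible space for every $n$. Hyperbolic limit cycles on a fixed region behave differently. To our knowledge their deformation classes have not been studied.

### B. Transversal Surfaces and Knotted Discs

Existence criteria for global cross-sections go back to Schwartzman [6] and Fried [7]. Byrnes [8] used angular one-forms to study oscillations on invariant solid tori. Theorems 1 and 2 are a quantitative version of this theory, relative to the boundary.

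The knotted discs we use are due to Budney and Gabai [9] for $n=4$, and to Hatcher and Wagoner [10] for $n\ge5$. Farrell and Gogolev [11] used related high-dimensional examples to disconnect spaces of Anosov diffeomorphisms. Our step from one turn to $N$ turns is a geometric form of an argument of Farrell [12].

### C. Paper Outline

Section II poses the problem, and Section III constructs the invariant. Sections IV and V treat $n\ge4$ and $n\le3$. Section VI gives the consequences for identification, and Section VII concludes. Two technical lemmas are proved in the appendix.

## II. Problem Statement

### A. Model Class

Let $n\ge2$, $m=n-1$ and $S^1=\mathbb R/\mathbb Z$. Fix a smooth compact solid torus $K\subset\mathbb R^n$ with coordinates $(\theta,z)\in S^1\times D^m$. The prescribed transversal surfaces are
$$S(c)=\{\theta=c\}.$$

A *model* is a smooth vector field $v$ on $K$ that points strictly inward on $\partial K$. For the implicit equations $\frac{d}{dt}e(x)=f(x)$ of [1], with constant input and $E=\partial e/\partial x$, it is $v=E^{-1}f$. Spaces of smooth maps carry the $C^\infty$ topology.

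Write $\varphi_t$ for the flow and $\omega=d\theta(v)$. The number of turns made by a solution is
$$\nu(x,t)=\int_0^t\omega(\varphi_s x)\,ds .$$

**Definition 1.** A model is *circulating* if $\nu(x,t)\to+\infty$ for every $x\in K$. It is a *stable oscillator* if, in addition, all solutions converge to one exponentially stable periodic orbit. We denote these sets by $\mathcal R$ and $\mathcal O$.

The standard stable oscillator $v_0$ is
$$\dot\theta=1,\qquad \dot z=-z.$$
A circulating model may have many cycles or a chaotic attractor. A model satisfies Assumption 1 of [1] from every initial state in $K$ when $\omega>0$ on $K$.

**Remark 1.** Taking $K$ to be a solid torus loses no generality. The proof of Lemma 2 shows that a compact, smoothly bounded region is a solid torus whenever it carries a strictly inward field whose solutions all converge to one exponentially stable cycle.

### B. Phase Reversal and Orbital Simulation Error

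**Definition 2.** The *phase reversal* of a circulating model is
$$\beta(v)=\sup_{x\in K,\ t\ge0}\,\bigl(-\nu(x,t)\bigr).$$

The supremum is finite and attained, by (1) below.

Orbital simulation error [1] compares a model with the true system after a time reparametrization. No reparametrization can compensate for phase reversal. Let the true system $v$ have $\dot\theta>0$, and let $(x,t_1)$ attain $\beta(w)$ for a model $w$. For any increasing homeomorphism $\tau$ of $[0,\infty)$, the lag
$$\nu_v(x,t)-\nu_w(x,\tau(t))$$
starts at zero and is at least $\beta(w)$ at $t=\tau^{-1}(t_1)$. If $\beta(w)\ge\frac12$, the model and the true system are in antiphase at some time.

We therefore ask whether every stable oscillator can be deformed into one with $\omega>0$ and, if not, how much phase reversal can be forced to remain.

## III. The Transversal Surfaces of a Model

**Definition 3.** A *phase* of a model $v$ is a map $\psi=\theta+u:K\to S^1$, where $u$ is a smooth real function, $u=0$ on $\partial K$, and $d\psi(v)>0$ on $K$. Its *width* is $\max u-\min u$.

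The level set $\{\psi=c\}$ is transversal to $v$ and has the same boundary as $S(c)$.

**Theorem 1.** A model is circulating if and only if it has a phase. In that case $\beta(v)$ is the infimum of the widths of its phases.

*Proof:* Let $\theta+u$ be a phase, and let $\alpha=\min d\psi(v)>0$. Then
$$\nu(x,t)\ge\alpha t-(\max u-\min u).$$
So $v$ is circulating, and $\beta(v)$ is at most the width.

Conversely, let $v$ be circulating. By compactness there is $t_*$ such that every solution gains a full turn within time $t_*$. Iterating gives
$$\nu(x,t)\ge t/t_*-C \tag{1}$$
for some constant $C$. Fix $T$ with $\nu(x,T)>0$ for all $x$, and set
$$Z_k(x)=\int_0^T e^{-k\nu(x,s)}\,ds,\qquad u_k=-\frac1k\log Z_k .$$
Using $\nu(\varphi_tx,s)=\nu(x,t+s)-\nu(x,t)$, differentiation along solutions gives
$$\omega+\dot u_k=\frac{1-e^{-k\nu(x,T)}}{kZ_k}>0 .$$
Since $\nu$ is uniformly Lipschitz in time, $u_k$ converges uniformly as $k\to\infty$ to $\min_{0\le s\le T}\nu(x,s)$, which lies in $[-\beta,0]$. Given $\eta>0$, take $k$ so large that $\bar u=u_k+\beta+2\eta$ satisfies
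$$\eta\le\bar u\le\beta+3\eta .$$

It remains to impose the boundary condition. Put $\rho=1-|z|^2$. Since $v$ points strictly inward, $\dot\rho$ has a positive lower bound on some collar $\{\rho\le\rho_0\}$. For $u=(1-e^{-\lambda\rho})\bar u$ we have
$$\omega+\dot u=(1-e^{-\lambda\rho})(\omega+\dot{\bar u})+e^{-\lambda\rho}(\omega+\lambda\dot\rho\,\bar u).$$
For large $\lambda$, this is a convex combination of positive terms on the collar. Off the collar it converges uniformly to $\omega+\dot{\bar u}>0$. Hence $\theta+u$ is a phase of width at most $\beta+3\eta$. $\square$

Let $\mathrm{Diff}_\partial K$ be the group of diffeomorphisms fixing $\partial K$ pointwise, and write $\simeq$ for isotopy within this group. Call phases $\psi$ and $\chi$ *isotopic* if $\psi=\chi\circ g$ for some $g\simeq\mathrm{id}$.

**Theorem 2.** All phases of a circulating model are isotopic. Two circulating models lie in the same connected component of $\mathcal R$ if and only if their phases are isotopic.

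*Proof:* Let $\psi_s=\theta+u_s$ be the straight line between two phases of $v$. Each $\psi_s$ is a phase, so it has no critical points. The vector field
$$X_s=-(\partial_su_s)\,\frac{\nabla\psi_s}{|\nabla\psi_s|^2}$$
vanishes on $\partial K$, and its flow satisfies $\psi_s\circ g_s=\psi_0$. This proves the first statement.

A phase of $v$ is also a phase of every model uniformly close to $v$. The isotopy class is therefore locally constant on $\mathcal R$, and hence constant on components.

Conversely, let $v$ and $w$ have phases $\psi=\chi\circ g_1$ and $\chi$, where $g_s$ is an isotopy from the identity. The path $(g_s)_*v$ lies in $\mathcal R$ and ends at a model with phase $\chi$. The models with phase $\chi$ form a convex subset of $\mathcal R$ containing $w$. $\square$

## IV. Oscillators with Four or More States

For $n\ge4$ and $h\in\mathrm{Diff}_\partial K$, the stable oscillator $h_*v_0$ has phase $\theta\circ h^{-1}$. We choose $h$ so that every phase isotopic to this one is wide.

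**Definition 4.** A diffeomorphism $g\in\mathrm{Diff}_\partial K$ is *confined* if $g\simeq g'$ for some $g'$ such that $g'(S(0))$ misses one of the surfaces $S(c)$.

For an integer $r\ge1$, let $P_r(\theta,z)=(r\theta,z)$ be the $r$-fold covering of $K$. Each $g\in\mathrm{Diff}_\partial K$ has a unique lift $L_rg\in\mathrm{Diff}_\partial K$ satisfying
$$P_r\circ L_rg=g\circ P_r .$$
Lifting respects composition and isotopy.

**Theorem 3.** Let $n\ge4$ and $N>0$. There is $h\in\mathrm{Diff}_\partial K$, supported in $\{\frac14<|z|<\frac34\}$, such that every model $w$ in the component of $\mathcal R$ containing $h_*v_0$ satisfies
$$\beta(w)\ge N .$$
In particular, both $\mathcal R$ and $\mathcal O$ have infinitely many components.

*Proof:* Lemma 1 in the appendix supplies an integer $r\ge N$ and a diffeomorphism $b$, equal to the identity near $\partial K$, such that $b^r$ is not confined.

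We place $b$ in a thin tube that winds $r$ times around $K$. Let
$$\zeta(\theta)=\tfrac12(\cos2\pi\theta,\ \sin2\pi\theta,\ 0,\dots,0),\qquad \iota(\theta,z)=(r\theta,\ \zeta(\theta)+\epsilon z).$$
For sufficiently small $\epsilon<\frac14$, the map $\iota$ is an embedding. Define $h=\iota\, b\,\iota^{-1}$ on $\iota(K)$, and let $h$ be the identity elsewhere.

The preimage of $\iota(K)$ under $P_r$ consists of the $r$ disjoint images of
$$\iota_i(\theta,z)=(\theta+i/r,\ \zeta(\theta)+\epsilon z),\qquad i=0,\dots,r-1 .$$
The lift $L_rh$ is the product of the maps $\iota_i\,b\,\iota_i^{-1}$, each extended by the identity. Each $\iota_i$ is joined to the identity by the embeddings
$$(\theta,z)\mapsto\bigl(\theta+si/r,\ s\zeta(\theta)+(1-s+s\epsilon)z\bigr),\qquad 0\le s\le1,$$
of $K$ into itself. So each factor is isotopic to $b$, and
$$L_rh\simeq b^r. \tag{2}$$

Suppose that a model $w$ in the component of $h_*v_0$ has $\beta(w)<r$. By Theorem 1 it has a phase $\theta+u$ of width less than $r$. By Theorem 2, $\theta+u=\theta\circ g^{-1}$ for some $g\simeq h$. Lifting gives
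$$\theta\circ(L_rg)^{-1}=\theta+\tfrac1r\,u\circ P_r .$$
On the disc $(L_rg)(S(0))$ we therefore have $\theta=-\frac1r\,u\circ P_r$. This takes values in an arc of length less than one, so the disc misses some $S(c)$. By (2), $b^r$ is confined, a contradiction.

Every circulating model has finite $\beta$. As $N$ increases, the oscillators $h_*v_0$ must therefore occupy infinitely many components of $\mathcal R$, and hence of $\mathcal O$. $\square$

**Remark 2.** These oscillators agree with $v_0$ near the cycle and near $\partial K$. They have the implicit form $\frac d{dt}e(x)=v_0(e(x))$ with $e=h^{-1}$. Being conjugate to $v_0$, they are transverse contracting in the sense of [3]. Since $\mathcal O$ is $C^1$-open, each of their components also contains stable oscillators with polynomial vector fields.

## V. Oscillators with Two or Three States

Let $\mathcal G$ be the group of orientation-preserving diffeomorphisms of $K$ that act trivially on $\pi_1K$. These need not fix the boundary. The group $\mathcal G$ preserves both $\mathcal R$ and $\mathcal O$. Let $\mathcal A\subset\mathcal G$ consist of the maps
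$$(\theta,z)\mapsto(\theta+c,\ R(\theta)z),\qquad R:S^1\to SO(m).$$

Let $\mathcal C$ be the set of models satisfying, for some $\lambda>0$,
$$\dot\theta>0,\qquad z'\dot z\le-\lambda|z|^2\quad\text{on }K .$$
This is a convex, $\mathcal A$-invariant subset of $\mathcal O$ containing $v_0$.

**Theorem 4.** For $n=2,3$, the space $\mathcal O$ is contractible. Thus all stable oscillators can be deformed to $v_0$ through stable oscillators, by a deformation that depends continuously on the oscillator.

*Proof:* In these dimensions the inclusion $\mathcal A\subset\mathcal G$ is a homotopy equivalence.

For $n=2$, the group $\mathcal G$ is the identity component of the diffeomorphism group of the annulus, which is homotopy equivalent to its rotations [13].

For $n=3$, the group $\mathrm{Diff}_\partial(S^1\times D^2)$ is contractible [14]. Restriction therefore identifies $\mathcal G$, up to homotopy, with the components of $\mathrm{Diff}(\partial K)$ containing the meridional twists. Each is homotopy equivalent to the torus of translations [13]. This agrees with $\mathcal A$, which has one such component for each degree of $R:S^1\to SO(2)$.

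The set $\mathcal O$ is open, because an exponentially stable cycle and a compact subset of its basin persist under perturbation. So any map from a sphere to $\mathcal O$ is homotopic to a smooth family $v_p$. By Lemma 2 in the appendix,
$$v_p=(g_p)_*w_p,\qquad g_p\in\mathcal G,\quad w_p\in\mathcal C .$$
Deforming $g_p$ into $\mathcal A$ deforms $v_p$ into the convex set $\mathcal C$. Hence $\mathcal O$ is weakly contractible. As an open subset of a Fréchet space, it is then contractible [15]. $\square$

## VI. Consequences for Identification

A convex set of pairs $(e,f)$ with $E$ nonsingular gives a connected set of vector fields. So does an increasing union of such sets, or any continuous parametrization by $\mathbb R^k$. For $n\le3$, connectedness excludes no stable oscillator, since $\mathcal O$ itself is connected. For $n\ge4$ it forces an error.

**Theorem 5.** Let $n\ge4$, and let $\mathcal M\subset\mathcal R$ be a connected model class containing a stable oscillator $w_0$. For every $N\ge1$ there is a stable oscillator $v$ with the following properties.

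1. It is smoothly conjugate to $w_0$, and equals $w_0$ near the cycle and near $\partial K$.
2. There is an angular coordinate $\vartheta$ that increases along all solutions of $v$, while every model in $\mathcal M$ has a solution along which $\vartheta$ falls by at least $N$ turns.
3. There is $\delta>0$ such that every $w\in\mathcal M$ satisfies
$$\sup_{x\in K}\ \inf_\tau\ \sup_{t\ge0}\ \bigl|\varphi^w_{\tau(t)}(x)-\varphi^v_t(x)\bigr|\ge\delta ,$$
where $\tau$ ranges over increasing homeomorphisms of $[0,\infty)$.

*Proof:* By Lemma 2 there is $g\in\mathcal G$ with $g^*w_0\in\mathcal C$. So $g^*\mathcal M$ lies in the component of $v_0$. Take $h$ from Theorem 3 and set
$$k=hg^{-1},\qquad \vartheta=\theta\circ k,\qquad v=(gh^{-1}g^{-1})_*w_0 .$$

The location of the support of $h$ gives 1). We have $k_*v=g^*w_0\in\mathcal C$, while $k_*\mathcal M$ lies in the component of $h_*v_0$. This gives 2). The antiphase argument of Section II-B, applied to $\vartheta$, gives 3) with
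$$\delta=\min\{|x-x'|:\ \vartheta(x)-\vartheta(x')=\tfrac12\}.\qquad\square$$

By 1), the conclusion holds even for a class designed with exact knowledge of the cycle and its transverse linearization.

The results have three limitations.

1. The region $K$ is fixed, and every model must keep it invariant and circulate in it. The algorithm of [1] does not enforce these properties, so Theorem 5 limits versions of it that would. The obstruction disappears if one certifies only a sufficiently thin tube around the cycle.
2. The error bound is a worst case over initial states and times. We do not bound the integral-square error on a given record, or claim that any physical model has knotted surfaces.
3. Theorem 4 removes the topological obstruction for $n\le3$, but supplies neither a convex objective nor an algorithm.

## VII. Conclusions

On a fixed invariant region, every stable oscillator can be deformed to cross prescribed transversal surfaces monotonically if and only if there are at most three states. The three-state neuron model of [1] lies in the last such dimension. From four states on, an oscillator's own surfaces can be knotted, and the knotting can force any number of backward turns. An identification method that certifies the region and covers all stable oscillators must then search infinitely many components.

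## Appendix

### A. Discs That Cannot Be Confined

**Lemma 1.** For $n\ge4$ there is $b\in\mathrm{Diff}_\partial K$, equal to the identity near $\partial K$, such that $b^r$ is not confined for infinitely many $r\ge1$.

*Proof:* Every element of $\mathrm{Diff}_\partial K$ is isotopic to one that is the identity near $\partial K$, so we may ignore that requirement.

Let $U$ be the subgroup of elements isotopic to a map that preserves $S(0)$ as a set. Restricting to $S(0)$ and then cutting along it shows that each element of $U$ is isotopic to
$$\mu\circ(\mathrm{id}_{S^1}\times a), \tag{3}$$
where $a\in\mathrm{Diff}_\partial D^m$ and $\mu$ is supported in a fixed $n$-ball.

*Case $n=4$.* Budney and Gabai [9] construct diffeomorphisms that are linearly independent in
$$\pi_0\mathrm{Diff}_\partial(S^1\times D^3)\,/\,\pi_0\mathrm{Diff}_\partial D^4 .$$
Each is supported in an embedded copy $B$ of the compact, simply connected manifold $(S^2\times D^2)\,\natural\,(S^2\times D^2)$. Let $b$ be one of them. The group $\mathrm{Diff}_\partial D^3$ is connected [14], so (3) shows that $b^r\notin U$ for every $r\ge1$.

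We now use the lifting argument of [9, §9]. Suppose that $b^r\simeq g$ and that $g(S(0))$ misses $S(c)$, where necessarily $0<c<1$. Regard $g(S(0))$ as a disc in $(c-1,c)\times D^3$. For any $\ell\ge1$, the disc $(L_\ell g)(S(0))$ is its image under $\theta\mapsto\theta/\ell$. The compressions $\theta\mapsto s\theta$ join these two discs while fixing their boundary. By isotopy extension,
$$g^{-1}L_\ell g\in U. \tag{4}$$

Since $B$ is simply connected, it has $\ell$ disjoint lifts, and $L_\ell(b^r)$ is a product of maps each supported in one lift. For large $\ell$, each lift misses some $S(c')$. Conjugation by rotations in $\theta$ moves it off $S(0)$, so each factor lies in $U$. Hence $L_\ell g\in U$, and (4) gives $b^r\in U$, a contradiction.

*Case $n\ge5$.* First, every confined map lies in $U$. Indeed, a disc $g(S(0))$ missing $S(c)$ lies in the ball $[c-1,c]\times D^m$. By the smooth Schoenflies theorem [16, §9], it cuts off a standard $n$-ball. The disc theorem and uniqueness of collars then make it isotopic to $S(0)$, as a set, relative to the boundary.

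It therefore suffices to find $b\notin U$, since two consecutive powers of such a map cannot both lie in $U$. The following is Hatcher's argument [10, Part II], adjusted for the factors in (3).

A *pseudo-isotopy* of $K$ is a diffeomorphism of $K\times I$ that fixes $K\times\{0\}$ and $\partial K\times I$. Its *top* is its restriction to $K\times\{1\}$. Since $\mathrm{Wh}_2(\mathbb Z)=0$ and $\pi_2K=0$, the second Hatcher–Wagoner invariant is a homomorphism
$$\Theta:\{\text{isotopy classes of pseudo-isotopies of }K\}\to\bigoplus_{j\ne0}\mathbb Z_2\,t^j .$$
We use the following properties from [10]; see also [17, §§1, 9] and [18, Lemma 2.13].

- (a) $\Theta$ is surjective for $n\ge5$.
- (b) $\Theta$ is unchanged by suspension, and by conjugation with a diffeomorphism of $K$ that acts trivially on $\pi_1K$.
- (c) If a pseudo-isotopy fixes all of $\partial(K\times I)$, conjugating it by the reversal of $I$ replaces $t$ by $t^{-1}$ in $\Theta$.

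For each $j\ge1$ choose $F_j$ with $\Theta(F_j)=t^j$, and let $b_j$ be its top. Suppose that every $b_j$ lies in $U$, with factors $\mu_j$ and $a_j$ as in (3).

By [19], [20], there are finitely many isotopy classes of $\mu_j$ and finitely many pseudo-isotopy classes of $a_j$. So for some $i\ne j$,
$$b_i^{-1}b_j\simeq\mathrm{id}\times a,$$
where $a$ is the top of a pseudo-isotopy $H$ of $D^m$. The suspension of $H$ is a pseudo-isotopy of a ball of dimension at least five, and is trivial by Cerf's theorem [19]. By (b), $\Theta(\mathrm{id}\times H)=0$.

The top of $(\mathrm{id}\times H)^{-1}F_i^{-1}F_j$ is isotopic to the identity. Composing with a level-preserving pseudo-isotopy gives a map $J$ that fixes all of $\partial(K\times I)$ and satisfies
$$\Theta(J)=t^i+t^j .$$

Shrink the support of $J$ into the product of $S^1$ with a round ball centred in $D^m\times I$. On this ball, the reversal of $I$ and the reflection $z_1\mapsto-z_1$ differ by a rotation. The two corresponding conjugates of $J$ are therefore isotopic. Properties (b) and (c) give
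$$t^i+t^j=t^{-i}+t^{-j},$$
which is false. So some $b_j$ lies outside $U$. $\square$

### B. A Normal Form

**Lemma 2.** For every $v\in\mathcal O$ there is $g\in\mathcal G$ with $g^*v\in\mathcal C$. If $n\le3$, then $g$ can be chosen smoothly for any smooth family of stable oscillators indexed by a sphere.

*Proof:* Let $\Gamma$ be the cycle of $v$. Convergence to $\Gamma$ is uniform on $K$, so every point off $\Gamma$ flows backward to $\partial K$. It meets $\partial K$ once, and transversally. Thus $(q,t)\mapsto\varphi_t(q)$ is a diffeomorphism
$$\partial K\times[0,\infty)\to K\setminus\Gamma. \tag{5}$$

Let $\Phi_t$ be the linearized flow on the normal bundle of $\Gamma$. For large $T$, the quadratic form
$$V(\xi)=\int_0^T|\Phi_t\xi|^2\,dt$$
has negative definite derivative $|\Phi_T\xi|^2-|\xi|^2$.

Parametrize $\Gamma$ by $\gamma:S^1\to\Gamma$ in the direction of the flow. The normal bundle is orientable, so it has a positively oriented $V$-orthonormal frame. Represent this frame by vectors $\xi_1,\dots,\xi_m$ orthogonal to $\Gamma$. For small $\epsilon$,
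$$\jmath(\theta,z)=\gamma(\theta)+\epsilon\sum_i z_i\,\xi_i(\theta)$$
embeds $K$ in its own interior. In these coordinates $\dot\theta>0$ and
$$\dot z=M(\theta)z+O(\epsilon|z|^2),\qquad M+M'<0 .$$
Hence $\jmath^*v\in\mathcal C$.

Each solution starting on $\partial K$ crosses $\jmath(\partial K)$ exactly once, and transversally. In the coordinates (5),
$$\jmath(K)=\Gamma\cup\{t\ge\sigma(q)\}$$
for a smooth function $\sigma>0$. Take a smooth, compactly supported function $\kappa$ on $[0,\infty)$ with $\kappa(0)=1$, and a number $\Lambda>\max\sigma\cdot\max|\kappa'|$. Then
$$\Psi(q,t)=\bigl(q,\ t+\sigma(q)\,\kappa(t/\Lambda)\bigr)$$
extends by the identity near $\Gamma$ to a diffeomorphism $K\to\jmath(K)$. It sends $v$ to a positive multiple of $v$.

Put $g=\Psi^{-1}\circ\jmath$. Then $g^*v$ is a positive multiple of $\jmath^*v$, so it lies in $\mathcal C$. The map $g$ preserves orientation. It acts trivially on $\pi_1K$ because $v$ circulates in the positive direction. Thus $g\in\mathcal G$.

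In a compact smooth family $v_p$, the cycles $\Gamma_p$ vary smoothly, and $T$, $\epsilon$ and $\Lambda$ can be chosen uniformly. It remains to choose $\gamma$ and the frames smoothly in $p$. An oriented circle bundle is trivial if its total space maps to $S^1$ with degree $\pm1$ on the fibres, because its Euler class then vanishes.

The map $\theta$ has this property for the bundle of cycles
$$Y=\{(p,x):x\in\Gamma_p\},$$
so $\gamma$ can be chosen smoothly. For $n=2$ the frame is unique. For $n=3$ the frames form a circle bundle over $Y$, which we identify with the boundaries of the thin tubes. Flow these boundaries backward to $\partial K$, and project to $\partial D^2$. By the construction for a single oscillator, each fibre goes to a meridian of $\partial K$, so the resulting map has degree $\pm1$ on it. The frame bundle is therefore trivial as well. $\square$
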